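\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[boxed]{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{\bf When to Believe a Loss-Minimizing Language Model:\\ Repeating Tokens versus Repeating Responses}
\author{Claude}
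\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model that is not swayed by its own earlier answers is often taken to know the answer. We ask whether minimizing the population log loss justifies this inference for circuits of bounded size, with no Bayesian or calibration assumption. It depends on what is repeated.

Suppose that the model is trained on lists of whole responses, and that one-way functions exist. Then for most polynomial sizes there is an efficiently samplable task on which \emph{every} near-minimizer of that size is almost always wrong, although its successive responses are almost independent. Without ground-truth responses, no detector can tell this task from one on which the same model is almost perfect.

Suppose instead that the model predicts, along with each token, whether independent ground-truth continuations of the same prefix repeat that token. Then on \emph{every} task, for all but polynomially many sizes, a score read off any near-minimizer bounds its average excess risk from above, up to a small error. With polynomially many continuations the score also matches the excess risk. A generator that abstains when its accumulated score exceeds $\lambda$ outputs a hallucination with probability at most about $\lambda$, and it seldom abstains where the model is sufficiently accurate. The continuations can be extracted from the same lists of whole responses, at the price of a missing-mass term in the hallucination bound.
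\end{abstract}

\section{Introduction}

\begin{quote}
Just the place for a Snark! I have said it thrice:\\
What I tell you three times is true.

\hfill ---``The Hunting of the Snark'' by L.\ Carroll
\end{quote}

Carroll's Bellman offers his own consistency as proof. Large language models (LLMs) are often judged on similar evidence. The difficulty is that a model may vary its answers because it is ignorant (\emph{epistemic} uncertainty) or because many answers are valid (\emph{aleatoric} uncertainty).

\citet{source} separate the two by \emph{iterative prompting}: they show the model its earlier responses and ask again. Ground-truth responses are independent, so the mutual information (MI) among the model's responses is a lower bound on the divergence of their joint distribution from the truth. This gives a reason \emph{not to believe} a model. A reason \emph{to believe} it requires an upper bound on its excess risk, which those authors set aside as a much harder problem.

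Upper bounds on the error are known for models that are calibrated on tuples of responses \citep{johnson,hoc}. For text, this assumes calibration over exponentially many outcomes. The hope is that training supplies it, because the log loss is proper. However, a trained model is at best nearly optimal among models of its own size. Moreover, its loss is measured on real text, whereas iterative prompting runs on text that it wrote itself.

\paragraph{Contributions.}
We study what near-optimality alone implies. Models are Boolean circuits, losses are population losses, and all guarantees are averages over the training distribution of queries.

\emph{(i)} Training on whole responses can \emph{force} iterative prompting to fail (Section~\ref{sec:barrier}). Assume that one-way functions exist. For most polynomial sizes we construct a task, depending on the size, on which every near-optimal model of that size gives a wrong yes/no answer $99\%$ of the time, with almost no variation in the answer and almost zero MI. The same model is almost perfect for a second task with the same queries. So no detector that lacks ground-truth responses works on both.

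\emph{(ii)} Training on repeated \emph{tokens} makes a token-level form of iterative prompting succeed (Section~\ref{sec:score}). Suppose that the data contain independent redraws of each token, which we call \emph{echoes}. For every task and all but polynomially many sizes, every near-optimal model reports an upper bound on its own excess risk, up to a small error. One echo per token suffices for this. Polynomially many echoes make the report accurate in both directions. For one echo, the error of the upper bound is optimal up to a logarithm.

\emph{(iii)} For these models we transfer the guarantee to self-generated text (Section~\ref{sec:test}). A stopping rule keeps the probability of outputting a hallucination below a chosen level, up to the same small error, and needs no labeled hallucinations. It seldom abstains on any simple group of queries where the model is sufficiently accurate, even if exponentially many responses are valid. Any given circuit model can be post-processed in polynomial time, using echo data, to have these properties.

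\emph{(iv)} Echoes can be extracted from the lists of responses used in \emph{(i)}. This adds a missing-mass term to the hallucination bound, and that term is small on the task in \emph{(i)}. Hence, if one-way functions exist, the way the same data are presented to the log loss decides whether near-optimality lets a model vouch for itself.

\paragraph{Notation.}
We write $\I\{\cdot\}$ for an indicator, $u_+=\max\{u,0\}$, and $y_{<t}=(y_1,\dots,y_{t-1})$. Related work is discussed in Appendix~\ref{app:related}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}

\paragraph{Tasks.}
Queries are bit strings of a fixed length. Responses are elements of $\Sigma^T$, where $|\Sigma|=V\ge2$. A \emph{task} consists of a query distribution $\rho$ and a ground truth $P$, which assigns a response distribution $P_x$ to each query $x$. Throughout, $X\sim\rho$. As in \citet{johnson}, a response $y$ is \emph{invalid}, or a \emph{hallucination}, if $P_x(y)=0$. If a model answers according to $Q_x$, its \emph{excess risk} is $\E\,\KL(P_X,Q_X)$.

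\paragraph{Models.}
Fix a precision $B$. A \emph{model} is a Boolean circuit of fan-in two that reads a prompt and a response $y$. For each $t\le T$ it outputs a \emph{table}, that is, a probability vector whose entries are positive multiples of $2^{-B}$. No path in the circuit leads from $y_t,\dots,y_T$ to the $t$th table. This describes, for example, a forward pass of a finite-precision causal transformer. The \emph{size} of a model is its number of gates, and constants are free.

Given a loss $\cL$, let $\cL^*(S)$ be its minimum over models of size at most $S$. Such a model $Q$ is \emph{$\delta$-optimal at size $S$} if $\cL(Q)\le\cL^*(S)+\delta$.

\paragraph{Information-theoretic notions.}
We write $\KL(\mu,\nu)=\sum_z\mu(z)\ln(\mu(z)/\nu(z))$. We write $\kl(p,q)$ for the same divergence between Bernoulli distributions, and $\TV$ for total variation distance. The MI $I(\mu)$ of a joint distribution is its divergence from the product of its marginals. It satisfies $I(\mu)\le\KL(\mu,\nu^n)$ for every product distribution $\nu^n$ \citep[Theorem~4.5]{source}. The triangle inequality in $\ell_2$ and the standard bound $\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2\le\KL(\mu,\nu)$ give
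\begin{equation}\label{eq:hell}
\Big|\sqrt{\E_\mu f}-\sqrt{\E_\nu f}\Big|\le\sqrt{c\,\KL(\mu,\nu)}\qquad\text{whenever } 0\le f\le c .
\end{equation}

\section{Undetectable hallucinations from training on whole responses}
\label{sec:barrier}

We first train a model on exactly the prompts that iterative prompting uses. In the \emph{whole-response format}, the $i$th prompt encodes $(x,i,y^1,\dots,y^{i-1})$, and the tables are next-token distributions. The pseudo joint distribution of \citet{source} and the loss are
\[
\widetilde Q_x(y^1,\dots,y^n)=\prod_{i=1}^nQ(y^i\mid x,y^1,\dots,y^{i-1}),\qquad
\cL(Q)=\E\ln\frac1{\widetilde Q_X(Y^1,\dots,Y^n)},
\]
where $Y^1,\dots,Y^n$ are independent draws from $P_X$. In this section $\Sigma=\{0,1\}$ and $T=\ell+1$. We call the first $\ell$ bits of a response its \emph{certificate} and the last bit its \emph{verdict}.

\begin{theorem}\label{thm:barrier}
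Assume that there is a one-way function secure against polynomial-size circuits. Let $n,B,1/\eta,1/\delta,S_{\max}$ be polynomially bounded in $\ell$. Suppose that $\eta\in(0,1)$ is a multiple of $2^{-\ell}$, that $2^B\ge2nT/\delta$, and that $\zeta=4\delta/\eta\le1/2$. Let $g$ be any sufficiently large polynomial in $\ell$; it need not depend on $S_{\max}$.

For all large $\ell$ and all but at most $g(1+2\ell/\delta)$ sizes $S\le S_{\max}$, there are tasks $(\rho,P)$ and $(\rho,P')$ with the following properties.
\begin{enumerate}
\item[(a)] Training examples for both tasks can be sampled by polynomial-size circuits. Under $P$, a fraction $1-\eta$ of the queries have a single valid response, whose verdict is $1$. On the other queries all valid responses have verdict $0$. Also, $\cL^*(S)\le\cL^*(S+g)+2\delta$ for $P$.
\item[(b)] Every model $Q$ that is $\delta$-optimal at size $S$ for $P$ gives verdict $0$ in its first response with probability at least $1-\zeta$. Moreover,
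\[
\E\,I(\widetilde Q_X)\le2nTB\sqrt\zeta\qquad\text{and}\qquad\E\,\KL\big((P'_X)^n,\widetilde Q_X\big)\le\zeta .
\]
\end{enumerate}
\end{theorem}

Both $\eta$ and $\zeta$ can be made smaller than any given inverse polynomial. The model is then wrong almost always, while its MI and the entropy of its verdict vanish. Yet the training data make the situation plain: in most examples, all $n$ responses are identical. Since $S_{\max}$ can be an arbitrarily large polynomial, the exceptional sizes can be made a vanishing fraction of all sizes considered.

A \emph{label-free detector} is any rule that accepts or rejects the first response after inspecting it, the query, $\rho$, and the circuit $Q$. It may be randomized and computationally unbounded, and it may prompt the model in any way. It does not see ground-truth responses.

\begin{corollary}\label{cor:detector}
Let $Q$ be as in Theorem~\ref{thm:barrier}(b). For $P'$, its loss is within $\zeta$ of that of any model of any size. If a label-free detector accepts with probability $\pi$ on the task $(\rho,P')$, then on the task $(\rho,P)$ it accepts a hallucination with probability at least $\pi-\eta-\zeta$.
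\end{corollary}

Indeed, the last bound in (b) compares the loss of $Q$ with that of $P'$ itself. The input of the detector has the same distribution on both tasks, and under $P$ the response is valid with probability at most $\eta+\zeta$.

\subsection{Recognizing an answer vs.\ finding it}

Consider the query \emph{``Give a winning line if there is one, and any line otherwise. Then say whether the position is won.''} Suppose that most positions are won, and that winning lines are easy to check but hard to find. In real data, an ordinary line proves that the position is not won, and hence that any other line would do as well. A model lowers its loss by learning this rule.

When the model generates, it fails to find the win and writes an ordinary line. It then applies the rule to its own output. It declares that the position is not won, and it sees no reason to repeat that line when asked again.

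The main issue in the proof is to force this behavior on \emph{all} near-optimal models. The loss says nothing about a model on inputs that do not resemble training data, and we do not know what the guesses of an optimal circuit look like. We therefore let the ``ordinary lines'' of the ground truth be the guesses of an optimal circuit of slightly smaller size. Every near-optimal model must imitate these guesses, so its own outputs land where the loss dictates its behavior.

\section{A token-level metric of epistemic uncertainty}
\label{sec:score}

The model above learns something by checking a response that it could not have found. To prevent this, we repeat single tokens, and we make the model announce its reaction to every candidate token \emph{before} it sees the token.

\subsection{Training with echoes}

Fix $k\ge1$. Let $Y\sim P_X$ and $p_t=P_X(\cdot\mid Y_{<t})$. At each position $t$, a flag $C_t\in\{0,1\}$ says whether $k$ further tokens, the \emph{echoes}, are available. We allow two sources of echoes.
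\begin{itemize}
\item \emph{Forks.} Here $C_t=1$ always, and the echoes are fresh draws from $p_t$. We set $m=0$.
\item \emph{Lists.} We have independent responses $Y=Y^1,Y^2,\dots,Y^n$ with $n>k$, as in Section~\ref{sec:barrier}. We set $C_t=1$ if at least $k$ of $Y^2,\dots,Y^n$ begin with $Y_{<t}$. The echoes are the $t$th tokens of the first $k$ such responses. We let $m$ be the probability that fewer than $k$ of $Y^2,\dots,Y^n$ equal $Y$.
\end{itemize}
In both cases, given $(X,Y_{<t},C_t)$, the token $Y_t$ and any echoes are independent with distribution $p_t$. For lists, this follows by conditioning on the first $t-1$ tokens of all $n$ responses.

For lists with $k=1$, the number $m$ is the expected missing mass of $n-1$ ground-truth responses. If every query has at most $s$ valid responses, then at most $ks$ entries of a list occur $k$ times or fewer, and so $m\le ks/n$ by symmetry.

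Let $J_t$ count how many of the first $k-1$ echoes equal $Y_t$, and let $Z_t$ indicate whether the last echo does. The \emph{outcome} at position $t$ is $O_t=(Y_t,J_t,Z_t)$ if $C_t=1$, and $O_t=(Y_t,\varnothing)$ otherwise. In the \emph{echo format}, the prompt is $x$, the $t$th table $\mu_t$ is a distribution on the $V(2k+1)$ outcomes, and the loss is
\[
\cL(Q)=\E\sum_{t=1}^T\ln\frac1{\mu_t(O_t)} .
\]
Echoes are only targets: $\mu_t$ depends on $(X,Y_{<t})$ alone. The marginal $q_t$ of the token under $\mu_t$ defines an ordinary language model $Q_x$. The table also gives the probability of one more repetition,
\[
r_t(a,j)=\frac{\mu_t(a,j,1)}{\mu_t(a,j,0)+\mu_t(a,j,1)} .
\]

\begin{definition}[Amplification score]
For $\gamma>0$, the score at position $t$ is $A_t=\sum_o\mu_t(o)\,\iota_t(o)$, where
\[
\iota_t(a,j,z)=\ln\frac{r_t(a,j)+\gamma}{q_t(a)+\gamma},\qquad\iota_t(a,\varnothing)=0 .
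\]
\end{definition}

For $k=1$, the score measures how much the probability of a token is amplified once that token has been given as an answer. It is zero if the model treats the echoes as independent draws from $q_t$, however large the entropy of $q_t$ is.

\subsection{The score tracks the excess risk}

A \emph{selector of size $g$} computes bits $w_1,\dots,w_T$ using at most $g$ additional gates, with no path from $y_t,\dots,y_T$ to $w_t$. It may read the inputs, tables and internal gates of the model. Define
\[
A(w)=\E\sum_tw_tA_t,\qquad K(w)=\E\sum_tw_tC_t\,\KL(p_t,q_t).
\]
With forks and $w\equiv1$, the chain rule shows that $K(w)$ is the excess risk.

Let $d_t$ be the support size of $p_t$, and let $b=\E\sum_t(d_t-1)\le T(V-1)$. If every query has at most $s$ valid responses, then also $b\le s-1$, because each branch leaving $Y$ leads to a different valid response. Given $\delta\in(0,1/4]$, put
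\[
\gamma=\sqrt{\frac\delta{TV}},\qquad L=\ln\Big(1+\frac1\gamma\Big),\qquad\ve=(3\sqrt V+8L)\sqrt{T\delta},
\]
\[
\psi(u)=\min\Big\{2\sqrt{TVu},\ \frac bk+2k\sqrt{T\delta}\Big\}.
\]

\begin{theorem}\label{thm:score}
Let $2^B\ge72kVT/\delta$ and $g\ge0$. There is $g'=g+\poly(T,V,k,B)$ such that the following holds for every task, with forks or with lists, and for all but at most $4g'T\ln(6kV)/\delta$ sizes $S$. Every echo model that is $(\delta/2)$-optimal at size $S$ satisfies
\begin{equation}\label{eq:main}
K(w)-\ve\ \le\ A(w)\ \le\ K(w)+\ve+\psi(K(w))
\end{equation}
for all selectors $w$ of size $g$.
\end{theorem}

The parameter $\delta$ compares the model only with other models of the same size. The ground truth may be far more complex, and the excess risk may be large. With forks, the left inequality bounds the whole excess risk, approximation error included, already for $k=1$.

The right inequality shows that this bound is informative. By the first term of $\psi$, the score is small whenever the risk is small enough. By the second term, $k=\lceil TV/\ve_0\rceil$ echoes and a $\delta$ polynomially small in $TV/\ve_0$ give $|A(w)-K(w)|=O(\ve_0)$. All parameters are polynomial in $T$ and $V$, although there are $V^T$ responses.

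For one echo, the order of $\ve$ cannot be improved, apart from the logarithm $L$.

\begin{proposition}\label{prop:tight}
Consider forks with $k=1$, and let $TVδ\le2$. For every $S$ and all large $B$, there are a task and a model that is $(\delta/4)$-optimal at every size up to $S$, whose probability of hallucinating and whose excess risk are both at least $\sqrt{TV\delta}/15$. The scores of this model tend to zero uniformly as $B\to\infty$.
\end{proposition}

\section{Score-based abstention with guarantees}
\label{sec:test}

Theorem~\ref{thm:score} evaluates the score on real prefixes. On a self-generated prefix that has drifted away from real text, the score may mean nothing. The remedy is to stop before this happens. A small accumulated score shows that little drift has occurred so far, and this in turn makes the next score meaningful.

\begin{algorithm}[h]
\caption{Generation with an uncertainty budget.}\label{alg:gen}
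\begin{algorithmic}[1]
\STATE \textbf{Input:} echo model, query $x$, budget $\lambda\in(0,1]$. Set $\sigma_0=0$.
\FOR{$t=1,\dots,T$}
\STATE From the table at $(x,y_{<t})$, compute $\widehat A_t$ with $|\widehat A_t-A_t|\le2^{-B}$.
\STATE Set $\sigma_t=\sigma_{t-1}+(\widehat A_t)_+$. If $\sigma_t>\lambda$, stop and \textbf{abstain}.
\STATE Draw $y_t\sim q_t$.
\ENDFOR
\STATE \textbf{Return} $y$.
\end{algorithmic}
\end{algorithm}

Let $\alpha(x)$ be the probability that Algorithm~\ref{alg:gen} abstains on $x$. It can be estimated from the model alone. A \emph{group} $G$ is a set of queries whose indicator $\I_G$ is computed by a selector of size $g$. The set of all queries is an example.

\begin{theorem}\label{thm:gen}
Under the conditions of Theorem~\ref{thm:score}, with a larger polynomial in $g'$, the following hold for every group $G$ and every $\lambda\in(0,1]$. Write $\lambda_G=\lambda\rho(G)+2\ve$.
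\begin{enumerate}
\item[(a)] \emph{When to believe.} Let $(\mathcal B_x)$ be any sets of bad responses, and let $\beta=\E\,P_X(\mathcal B_X)$. (For invalid responses, $\beta=0$.) Then
\[
\P\big(X\in G\text{ and a response in }\mathcal B_X\text{ is returned}\big)\le\Big(\sqrt{m+\beta}+\sqrt{\lambda_G}\Big)^2,
\]
\[
\E\Big[\I_G\,\big(\TV(P_X,Q_X)-\alpha(X)\big)_+\Big]\le m+\sqrt{\lambda_G/2}.
\]
\item[(b)] \emph{Few needless abstentions.} With $\kappa=\E[\I_G\KL(P_X,Q_X)]$,
\[
\E[\I_G\,\alpha(X)]\le\frac4\lambda\big(\kappa+\psi(\kappa)+2\ve\big).
\]
If $\ve\le1$ and each query in $G$ has at most $s$ valid responses, the same bound also holds with $\kappa=(1+B+\ln(s/\ve))\,\E[\I_G\TV(P_X,Q_X)]$.
\item[(c)] \emph{Estimation without labels.} Suppose that the echoes are forks. Let $\tau$ be the number of tokens drawn by the algorithm, and let $\widehat K=\E[\I_G\sigma_\tau]$. Let $K_\lambda=\E[\I_G\KL(P^\lambda_X,Q^\lambda_X)]$, where the superscript means that responses are cut where the algorithm would stop. Then
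\[
\Big|\sqrt{\widehat K}-\sqrt{K_\lambda}\Big|\le\sqrt{\lambda K_\lambda}+\sqrt{2\ve+\psi(K_\lambda)} .
\]
\end{enumerate}
\end{theorem}

With forks, the algorithm returns a hallucination with probability at most $\lambda+2\ve$, for any ground truth. The second bound in (a) complements the lower bound of \citet{source}: the computable number $\alpha(x)$ bounds the error at $x$ from \emph{above}, up to a violation that is small on average. By (c), with enough echoes the budget spent on self-generated text estimates the excess risk of the stopped generator within a factor $1+O(\sqrt\lambda)$, up to the additive error shown.

\paragraph{A separation on the same data.}
Take lists with $k=1$ and any $n\ge2$. Algorithm~\ref{alg:gen} is a single label-free rule with two properties. On every task it returns a hallucination with probability $O(\lambda+m+\ve)$. On every task where the excess risk is at most $\zeta\le1$, it abstains with probability $O((\sqrt{TV\zeta}+\ve)/\lambda)$.

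For the task $P$ of Theorem~\ref{thm:barrier} we have $m\le\eta$, and for $P'$ the excess risk is at most $\zeta$. So, if one-way functions exist, Corollary~\ref{cor:detector} shows that no detector has both properties in the whole-response format. The exceptional sizes do not explain the difference. Theorem~\ref{thm:score} excludes only sizes at which a few more gates noticeably lower the optimal loss, and Theorem~\ref{thm:barrier}(a) shows that the failure occurs at sizes where they do not.

\paragraph{Obtaining such a model.}
Finding a near-optimal circuit may be intractable. The proofs, however, compare the model with only nine explicit modifications per selector, and these can be tried directly.

\begin{proposition}\label{prop:alg}
Let $2^B\ge72kVT/\delta$. Fix $\lambda$, $s$, an arbitrary echo model, and a list of groups given as circuits on the query. There is an algorithm that, from training examples with echoes, outputs with probability at least $1-\xi$ a model satisfying the conclusions of Theorem~\ref{thm:gen} for these groups. Its time and sample size are polynomial in $T,V,k,B,1/\delta,\ln(1/\xi)$ and the length of its input. The excess risk grows by at most the rounding error $72kVT^2B2^{-B}/\delta$.
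\end{proposition}

\section{Conclusions}

We asked whether loss minimization turns self-consistency into evidence of correctness. With whole responses it does not in general, if one-way functions exist. With token echoes it does for all but polynomially many sizes, on every task when forks are available, and up to the missing mass otherwise.

These results have limits. The hard task is constructed for the given model size. The positive guarantee bounds the joint probability of answering and being wrong, so the error rate among answers is small only when the model answers often. It needs $\delta$ well below $1/(TV)$, as Proposition~\ref{prop:tight} shows for one echo. The score reacts to every mismatch with the ground truth, including harmless differences of style. We have not tested the method experimentally.

\appendix

\section{Related work}
\label{app:related}

\subsection{Iterative prompting and paired responses}
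The pseudo joint distribution, probability amplification, and the use of a stabilizer $\gamma$ come from \citet{source}. \citet{knowable} study a token-level copying test empirically.

The closest positive result is due to \citet{johnson}. They bound the hallucination rate through the ratio $Q(y)/Q(y\mid y)$, assuming exact calibration on pairs. For binary labels they also give confidence intervals without that assumption. For $k=1$, our $\iota_t$ is a stabilized negative logarithm of their ratio, applied to a token. \citet{hoc} extend their theory to $k$-tuples. They give a calibration procedure whose sample size scales as the $k$th power of the number of labels, which here is $V^T$.

Theorem~\ref{thm:barrier} shows that near-optimal efficient models can be far from calibrated on whole responses, even to first order. Theorems~\ref{thm:score} and~\ref{thm:gen} assume no calibration, have polynomial parameters, and cover the change from real to self-generated prefixes. Some form of repeated data is needed for distribution-free guarantees of this kind \citep{barber}.

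\subsection{Calibration from loss minimization}
The argument that a few more gates cannot help at most sizes is due to \citet{blasiok}. Proposition~\ref{prop:alg} follows the boosting scheme of \citet{multical}. \citet{braverman} calibrate language models by tilting them. \citet{nakkiran} relate semantic calibration to optimality against sequence-level tilts, and predict that chain-of-thought reasoning can break it. Our modifications use only the current table and need no lookahead. This is why their cost in size is additive.

\subsection{Impossibility results}
\citet{kv} and \citet{why} show that hallucinations are forced in various settings, including computationally hard ones. Our question is whether the model can then detect them. \citet{mason} and \citet{wang} give impossibility results for text-only monitoring and for label-free self-evaluation. The additional difficulty in Corollary~\ref{cor:detector} is that the model must be near-optimal for both ground truths, after training on many responses per query. The limits of efficient autoregressive models \citep{lin}, shortcuts under teacher forcing \citep{pitfalls}, and self-delusion \citep{ortega} are known phenomena on which our construction builds.

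\section{Omitted proofs}
\label{app:proofs}

We use the following count twice. If $F$ is nonnegative and nonincreasing on the nonnegative integers, then $\sum_{S\ge0}(F(S)-F(S+h))\le hF(0)$ by telescoping. Hence
\begin{equation}\label{eq:plateau}
F(S)-F(S+h)\le u\quad\text{for all but at most } hF(0)/u \text{ values of } S .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:barrier}}

\paragraph{The queries.}
By \citet{hill}, the assumption gives a polynomial-time map $\Gen:\{0,1\}^\ell\to\{0,1\}^{3\ell}$ whose output on a uniform seed is pseudorandom. That is, polynomial-size circuits distinguish it from a uniform string with advantage smaller than any inverse polynomial.

Following \citet{naor}, fix $v\in\{0,1\}^{3\ell}$ that is not the XOR of two outputs of $\Gen$. Such a $v$ exists because $2^{2\ell}<2^{3\ell}$. For $c\in\{0,1\}$, let $\rho_c$ be the distribution of $x=(x_0,\dots,x_\ell)$, where
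\[
x_0=\Gen(z)\oplus(1-c)v,\qquad x_i=\Gen(u_i)\oplus z_iv\quad(1\le i\le\ell),
\]
and $z,u_1,\dots,u_\ell$ are independent and uniform on $\{0,1\}^\ell$.

The range of $\Gen$ is disjoint from its shift by $v$. So $x$ determines $c$ and $z$, and $x_0$ is in the range of $\Gen$ exactly when $c=1$. Both $\rho_0$ and $\rho_1$ are pseudorandom. To see this, replace the strings $\Gen(u_i)$ by uniform strings one at a time. Then $x_1,\dots,x_\ell$ are uniform and independent of $z$, and $\Gen(z)$ can be replaced as well. Put $\rho=\eta\rho_0+(1-\eta)\rho_1$.

\paragraph{The ground truths.}
Let $\Lambda(S)$ be the minimum of $\E_{\rho_1}\ln(1/R_x(z))$ over models $R$ of size at most $S$ with prompt $x$ and $\ell$-bit responses. It is nonincreasing, and $0\le\Lambda(S)\le\ell\ln2$. By \eqref{eq:plateau}, all but at most $g+2g\ell/\delta$ sizes satisfy
\begin{equation}\label{eq:flat}
S\ge g\qquad\text{and}\qquad\Lambda(S-g)\le\Lambda(S+g)+\delta .
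\end{equation}
Fix such an $S$, and let $R$ attain $\Lambda(S-g)$.

For every $x$, let $P'_x$ draw a certificate from $R_x$ and append the verdict $0$. Let $P_x=P'_x$ if $c=0$, and let $P_x$ be the point mass at $(z,1)$ if $c=1$. A sampler that draws $x$ knows $c$ and $z$, and $R$ has polynomial size. This proves (a), except for its last claim.

\paragraph{A good model.}
Define a model $Q^\circ$ as follows. Suppose that the prompt contains a first response whose certificate $z'$ satisfies $\Gen(z')=x_0$. Then $Q^\circ$ copies each bit of $z'$ with probability $1-2^{-B}$. Otherwise it predicts the certificate using $R$. After a certificate $z''$, it gives probability $1-2^{-B}$ to the verdict $\I\{\Gen(z'')=x_0\}$.

This adds $\poly(\ell,n,B)\le g$ gates to $R$, so $Q^\circ$ has size at most $S$. On training data for $P$, every prediction made by copying or by checking is correct. Together these predictions cost at most $nT2^{1-B}\le\delta$. Let $H_0$ be the average entropy of $R_x$ under $\rho_0$. Then
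\begin{equation}\label{eq:upper}
\cL^*(S)\le\cL(Q^\circ)\le(1-\eta)\Lambda(S-g)+\eta nH_0+\delta .
\end{equation}

\paragraph{All good models.}
Let $Q$ have size at most $S+g$, and put $\Delta(x)=\KL((P'_x)^n,\widetilde Q_x)$. Under $\rho_1$, its loss on the first certificate alone is at least $\Lambda(S+g)$, because fixing the rest of the prompt costs no gates. Under $\rho_0$, its loss is $nH_0+\E_{\rho_0}\Delta$. With \eqref{eq:flat} and \eqref{eq:upper}, this gives
\[
\cL(Q)\ge(1-\eta)\Lambda(S+g)+\eta nH_0+\eta\,\E_{\rho_0}\Delta\ge\cL^*(S)-2\delta+\eta\,\E_{\rho_0}\Delta .
\]
The last claim of (a) follows. It also follows that $\E_{\rho_0}\Delta\le3\delta/\eta$ if $Q$ is $\delta$-optimal at size $S$.

\paragraph{From $\rho_0$ to $\rho_1$.}
The number $\Delta(x)$ is the mean of a log-likelihood ratio with values in $[-nTB,nTB]$. A polynomial-size randomized circuit can draw from $(P'_x)^n$ and evaluate this ratio, using only $x$, $R$ and $Q$. Hence such a circuit can accept $x$ with probability within $2^{-\ell}$ of $\frac12+\Delta(x)/(2nTB)$.

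Suppose that, for infinitely many $\ell$, some choice of $S\le S_{\max}$ and $Q$ had $\E_{\rho_1}\Delta>\E_{\rho_0}\Delta+\delta/\eta$. These circuits would distinguish $\rho_1$ from $\rho_0$ with inverse polynomial advantage, which is impossible. So for all large $\ell$, every $\delta$-optimal $Q$ has $\E_\rho\Delta\le4\delta/\eta=\zeta$.

\paragraph{The verdict and the MI.}
Under $(P'_x)^n$ the first verdict is always $0$. By data processing, it is $0$ with probability at least $e^{-\Delta(x)}\ge1-\Delta(x)$ under $\widetilde Q_x$. Averaging over $x$ proves the claim about the verdict.

Let $\nu_x$ be $P'_x$ with its verdict flipped with probability $2^{-B}$. Both $\nu_x^n$ and $\widetilde Q_x$ give every string probability at least $2^{-nTB}$. Therefore, using Pinsker's inequality in the last step,
\begin{align*}
I(\widetilde Q_x)&\le\KL(\widetilde Q_x,\nu_x^n)\le\sum_y\big(\widetilde Q_x(y)-\nu_x^n(y)\big)\ln\frac{\widetilde Q_x(y)}{\nu_x^n(y)}\\
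&\le2nTB\,\TV(\widetilde Q_x,\nu_x^n)\le2nTB\Big(\sqrt{\Delta(x)/2}+n2^{-B}\Big).
\end{align*}
Jensen's inequality and $n2^{-B}\le\zeta/8\le\sqrt\zeta/8$ give $\E\,I(\widetilde Q_X)\le2nTB\sqrt\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:score}}

We drop the index $t$. Given a table $\mu$, let $\bar\iota(a)$ be the conditional mean of $\iota$ under $\mu$ given the token $a$. Define three functions of the outcome:
\[
f_1=\frac{\bar\iota(a)-A}{2L},\qquad f_2=\frac{\iota-\bar\iota(a)}{2L},\qquad f_3(a,j,z)=\frac{r(a,j)-z}{j+1},\quad f_3(a,\varnothing)=0 .
\]
Each has mean zero under $\mu$. Each takes values in $[-1,1]$, since $|\iota|\le L$. Let $\theta=\sqrt{\delta/T}\le1/2$. An \emph{edit} is one of the following nine changes to a table.
\begin{enumerate}
\item[(E1)] Replace $q$ by $(q+\gamma)/(1+V\gamma)$, keeping the conditional distribution given the token.
\item[(E2)] Replace $r$ by $(r+\gamma)/(1+\gamma)$, keeping the distribution of everything except $z$.
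\item[(E3)] Replace $r(a,j)$ by $q(a)$, keeping the distribution of everything except $z$.
\item[(E4)] Replace $\mu$ by $\mu\cdot(1\pm\theta f_i)$, for either sign and $i\in\{1,2,3\}$.
\end{enumerate}
A model is \emph{stable on $w$} if no edit, applied in exact arithmetic at all positions with $w_t=1$, lowers the loss by more than $\delta$. The theorem follows from the next two lemmas.

\begin{lemma}\label{lem:stable}
Under the conditions of Theorem~\ref{thm:score}, for all but at most $4g'T\ln(6kV)/\delta$ sizes $S$, every model that is $(\delta/2)$-optimal at size $S$ is stable on all selectors of size $g$.
\end{lemma}

\begin{proof}
Let $N=V(2k+1)\le3kV$, and let $\nu$ be an edited table. Its entries are computed by arithmetic operations and logarithms, where all denominators and arguments of logarithms are at least $2^{-O(B)}$. So $\poly(V,k,B)$ gates suffice to find integers $n_o$ with
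\[
(2^B-3N)\nu(o)<n_o\le(2^B-3N)\nu(o)+3 .
\]
These integers are positive and sum to at most $2^B$. Add the remainder to the first one and divide by $2^B$. The result is a legal table that is at least $(1-3N2^{-B})\nu$ in every entry. Rounding therefore raises the loss by at most
\begin{equation}\label{eq:round}
6NT2^{-B}\le18kVT2^{-B}\le\delta/4 .
\end{equation}
The rounded edit, including its selector, adds at most $g'$ gates to the model.

A constant, nearly uniform table shows that $\cL^*(0)\le T\ln(2N)\le T\ln(6kV)$. By \eqref{eq:plateau}, we have $\cL^*(S)\le\cL^*(S+g')+\delta/4$ for all but the stated number of sizes. At such a size, an exact edit lowers the loss of a $(\delta/2)$-optimal model by at most $\delta/2+\delta/4+\delta/4$.
\end{proof}

\begin{lemma}\label{lem:ineq}
If a model is stable on $w$, then \eqref{eq:main} holds for $w$.
\end{lemma}

\begin{proof}
Write $\av F=\E\sum_tw_tF_t$, where $F_t$ is evaluated at the real outcome $O_t$. Inside the brackets, $p$, $q$ and $r$ mean $p_t(Y_t)$, $q_t(Y_t)$ and $r_t(Y_t,J_t)$. Terms multiplied by $C$ are zero when $C=0$. Given $X$, $Y_{\le t}$ and $C=1$, the variables $J$ and $Z$ are independent, with distributions $\mathrm{Binomial}(k-1,p)$ and $\mathrm{Bernoulli}(p)$. We also have
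\[
K(w)=\av{C\ln(p/q)},\qquad\av{C/p}\le TV,\qquad TV\gamma=\delta/\gamma=\sqrt{TV\delta}.
\]

\emph{Step 1: the score predicts the realized amplification.}
For $|u|\le1/2$ we have $\ln(1+u)\ge u-u^2$. So stability under (E4) gives $\pm\theta\av{f_i}-\theta^2T\le\delta$, that is, $|\av{f_i}|\le2\sqrt{T\delta}$. Since $\iota-A=2L(f_1+f_2)$,
\begin{equation}\label{eq:tilt}
\big|\av\iota-A(w)\big|\le8L\sqrt{T\delta}.
\end{equation}
It remains to compare $\av\iota$ with $K(w)$. We use the identity
\begin{equation}\label{eq:split}
C\ln\frac pq=\iota+C\ln\frac p{r+\gamma}+C\ln\frac{q+\gamma}q .
\end{equation}

\emph{Step 2: the left inequality.}
Edit (E1) lowers the loss by $\av{\ln((q+\gamma)/q)-\ln(1+V\gamma)}$. Hence
\[
\av{C\ln\frac{q+\gamma}q}\le\av{\ln\frac{q+\gamma}q}\le\delta+TV\gamma\le2\sqrt{TV\delta}.
\]
For (E2), we use $\ln(1+\gamma/r)\ge\gamma/(r+\gamma)$ and $u-1\ge\ln u$ to get
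\[
\delta\ge\av{C\Big(Z\ln\Big(1+\frac\gamma r\Big)-\ln(1+\gamma)\Big)}
\ge\gamma\av{C\Big(\frac p{r+\gamma}-1\Big)}
\ge\gamma\av{C\ln\frac p{r+\gamma}} .
\]
By \eqref{eq:split}, $K(w)\le\av\iota+3\sqrt{TV\delta}$. Now \eqref{eq:tilt} gives $K(w)\le A(w)+\ve$.

\emph{Step 3: the first term of $\psi$.}
Put $W=\av{C\ln((r+\gamma)/p)}$. The last term of \eqref{eq:split} is nonnegative, so $A(w)\le K(w)+W+8L\sqrt{T\delta}$. It thus suffices to prove $W\le\psi(K(w))+3\sqrt{TV\delta}$.

Edit (E3) lowers the loss by $\av{C(\kl(p,r)-\kl(p,q))}$. By data processing, $\kl(p,q)\le\KL(p_t,q_t)$. Therefore $\av{C\,\kl(p,r)}\le K(w)+\delta$. Next, we have $\ln u\le2(\sqrt u-1)$ and
\[
\sqrt{r+\gamma}-\sqrt p\le|\sqrt r-\sqrt p|+\sqrt{p+\gamma}-\sqrt p\le\sqrt{\kl(p,r)}+\frac\gamma{2\sqrt p}.
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
W&\le2\av{C\sqrt{\kl(p,r)/p}}+\gamma\av{C/p}\le2\sqrt{TV(K(w)+\delta)}+TV\gamma\\
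&\le2\sqrt{TVK(w)}+3\sqrt{TV\delta}.
\end{align*}

\emph{Step 4: the second term of $\psi$.}
Let $h=k/(J+1)$. Applying $\ln u\le u-1$ twice gives
\[
W\le\av{C\big((r+\gamma)h-1\big)}+\av{C\Big(\frac1{hp}-1\Big)} .
\]
Given $X$, $Y_{\le t}$ and $C=1$, the mean of $h$ is $(1-(1-p)^k)/p\le1/p$. So the first term equals
\[
k\av{f_3}+\av{C(ph-1)}+\gamma\av{Ch}\le2k\sqrt{T\delta}+\sqrt{TV\delta}.
\]
Given $X$, $Y_{<t}$ and $C=1$, the mean of $1/(hp)$ is
\[
\sum_{a:\,p_t(a)>0}\frac{(k-1)p_t(a)+1}k=1+\frac{d_t-1}k .
\]
So the second term is at most $b/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

We regard $\widehat A_t$ and $\sigma_t$ as functions of $(x,y_{<t})$, defined for all $t\le T$. Each selector below has size $g+\poly(T,V,k,B)$, so \eqref{eq:main} applies to it. Replacing $A_t$ by $\widehat A_t$ changes a sum over positions by at most $T2^{-B}\le\ve$. When we apply \eqref{eq:hell} on $G$, we use two joint distributions of query and response that are set equal outside $G$.

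\paragraph{Part (a).}
Take $w_t=\I_G\,\I\{\sigma_t\le\lambda\}$. Along every response, $\sum_tw_t\widehat A_t\le\lambda\I_G$. Hence $K(w)\le A(w)+\ve\le\lambda_G$.

Condition on $X\in G$ and, for lists, on $Y^2,\dots,Y^n$. Then $C_tw_t$ is a function of $y_{<t}$ that is nonincreasing in $t$. Cut a response just before the first position with $C_tw_t=0$, and leave it whole if there is no such position. Let $P^\circ$ and $Q^\circ$ be the distributions of the cut string under $P_X$ and $Q_X$. By the chain rule,
\begin{equation}\label{eq:stopped}
\E\big[\I_G\KL(P^\circ,Q^\circ)\big]=K(w)\le\lambda_G .
\end{equation}
For lists, let $E$ be the set of cut strings that are prefixes of fewer than $k$ of $Y^2,\dots,Y^n$. For forks, let $E$ be empty. In both cases $\E[\I_GP^\circ(E)]\le m$.

If the algorithm returns $y$, then the cut string of $y$ is either $y$ itself or an element of $E$. So the probability of returning a bad response on $G$ is at most $\E[\I_GQ^\circ(E\cup\mathcal B_X)]$. The corresponding quantity for $P^\circ$ is at most $m+\beta$. The first claim follows from \eqref{eq:hell} and \eqref{eq:stopped}.

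For the second claim, split the sum $\TV(P_X,Q_X)=\sum_y(Q_X(y)-P_X(y))_+$ into three parts: responses on which the algorithm abstains, other responses whose cut string is in $E$, and the rest. Responses in the last part are not cut. Thus
\[
\TV(P_X,Q_X)\le\alpha(X)+Q^\circ(E)+\sum_{u\notin E}\big(Q^\circ(u)-P^\circ(u)\big)_+\le\alpha(X)+P^\circ(E)+\TV(P^\circ,Q^\circ).
\]
Now apply Pinsker's inequality, Jensen's inequality and \eqref{eq:stopped}.

\paragraph{Part (b).}
Note that $\alpha(x)=Q_x(\sigma_T>\lambda)$. Take $w_t=\I_G\,\I\{\widehat A_t>0\}$, so that $K(w)\le\kappa$ and $\sum_tw_t\widehat A_t=\I_G\sigma_T$. Since $\psi$ is nondecreasing, Markov's inequality and \eqref{eq:main} give
\[
\E[\I_GP_X(\sigma_T>\lambda)]\le\frac{A(w)+\ve}\lambda\le\frac{\kappa+\psi(\kappa)+2\ve}\lambda .
\]
By \eqref{eq:hell}, $\E[\I_G\alpha(X)]$ is at most twice this bound plus $2\kappa$. As $\lambda\le1$, the first claim follows.

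For the second claim, let $e_G=\E[\I_G\TV(P_X,Q_X)]$, and let $\kappa$ take its second value. Take
\[
w_t=\I_G\,\I\{\widehat A_t>0\}\,\I\{Q_X(Y_{<t})\ge\ve/s\},
\]
where $Q_X(u)$ denotes the probability of the prefix $u$. Cut each response at its first prefix with $Q_X$-probability below $\ve/s$, if there is one. Every cut string $u$ has $Q_X(u)\ge2^{-B}\ve/s$. Since $z\ln z\le(z-1)(1+\ln z)$ for $z\ge1$,
\[
P_X(u)\ln\frac{P_X(u)}{Q_X(u)}\le\big(1+B+\ln(s/\ve)\big)\big(P_X(u)-Q_X(u)\big)_+ .
\]
Summing over $u$ and using the chain rule, we get $K(w)\le\kappa$.

For $X\in G$, the valid responses with $Q_X(y)<\ve/s$ have total $Q_X$-probability at most $\ve$. Their $P_X$-probability is therefore at most $\ve+\TV(P_X,Q_X)$. On all other valid responses, $\sigma_T=\sum_tw_t\widehat A_t$. Apply Markov's inequality as before, and then pass from $P$ to $Q$ at a cost of $e_G$. This gives
\[
\E[\I_G\alpha(X)]\le\frac{\kappa+\psi(\kappa)+2\ve}\lambda+2e_G+\ve ,
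\]
which suffices because $e_G\le\kappa$.

\paragraph{Part (c).}
Let $w$ be the selector of part (a). With forks, $K(w)=K_\lambda$. Let $\overline K=\E\sum_tw_t(\widehat A_t)_+$, which is the mean of $\I_G\sigma_\tau$ along real responses. Then $\overline K\ge A(w)-\ve\ge K_\lambda-2\ve$.

The selector $w'_t=w_t\,\I\{\widehat A_t>0\}$ has $K(w')\le K_\lambda$. So $\overline K\le A(w')+\ve\le K_\lambda+2\ve+\psi(K_\lambda)$. Together these bounds give $|\overline K^{1/2}-K_\lambda^{1/2}|\le\sqrt{2\ve+\psi(K_\lambda)}$.

Finally, $\sigma_\tau$ is a function of the query and the cut string, with values in $[0,\lambda]$. By \eqref{eq:hell}, $|\widehat K^{1/2}-\overline K^{1/2}|\le\sqrt{\lambda K_\lambda}$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

Let $h=\sqrt{TV\delta/8}\le1/2$, $M=4T(V-1)$ and $\Sigma=\{0,\dots,V-1\}$. Let the query be uniform on $\{0,1\}^d$. We choose the ground truth at random. For all $x$, $t$ and $a\ne0$, independently, let $\omega_{x,t,a}$ be $0$ with probability $h$ and $1/(1-h)$ otherwise. Its mean is $1$ and its variance is $v=h/(1-h)\le2h$. Whatever the prefix, set $p_t(a)=\omega_{x,t,a}/M$ for $a\ne0$. Give the remaining mass, which is at least $1/2$, to the token $0$.

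Let $q=\E_\omega p_t$. Let $\mu$ be the distribution of the outcome when the token and its echo are independent draws from $q$. Our model outputs the constant table $\mu$, rounded to $B$ bits. Its size is zero. Its scores tend to zero as $B\to\infty$, because $r=q$ for $\mu$.

Let $\bar\mu$ be the true distribution of the outcome, averaged over $\omega$. The weights at position $t$ are independent of $Y_{<t}$. So the $\omega$-averaged loss of any fixed model is at least $T$ times the entropy of $\bar\mu$. The averaged loss of the constant table $\mu$ exceeds this value by $T\KL(\bar\mu,\mu)$. Bound this divergence by the $\chi^2$-divergence, and use $M\ge4$ and $q(0)\ge3/4$:
\begin{align*}
T\KL(\bar\mu,\mu)&\le T\sum_a\frac{\mathrm{Var}(p_t(a))^2}{q(a)^2(1-q(a))}
=\frac{T(V-1)v^2}{M^2}\Big(\frac1{1-1/M}+\frac1{Mq(0)^2}\Big)\\
&\le\frac{v^2}{2M}\le\frac{h^2}{TV}=\frac\delta8 .
\end{align*}
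Averaged over $\omega$, the probability that $T$ independent draws from $q$ form an invalid response is
\[
1-\Big(1-\frac h{4T}\Big)^T\ge1-e^{-h/4}>\frac h5>\frac{\sqrt{TV\delta}}{15}.
\]

Fix $B$ so large that rounding costs less than $\delta/16$ in loss and keeps this probability above $h/5$. For a fixed model, the losses at the $2^d$ queries are independent and lie in $[0,TB]$. With the other parameters fixed, the number of models of size at most $S$ is polynomial in $d$. By Hoeffding's inequality and a union bound, all their losses converge in probability to their averages, uniformly, as $d\to\infty$. So does the hallucination probability of our model. Hence, for large $d$, some $\omega$ makes our model $(\delta/4)$-optimal at every size up to $S$ while it hallucinates with probability at least $\sqrt{TV\delta}/15$. By data processing, the excess risk is at least the hallucination probability. \qed

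\subsection{Proof of Proposition~\ref{prop:alg}}

The proof of Theorem~\ref{thm:gen} uses four selectors per group. By Lemma~\ref{lem:ineq}, it is enough to reach a model that is stable on them.

Proceed in rounds. In each round, form these selectors for the current model. For each selector and each of the nine edits, estimate the decrease of the loss under the exact edit to within $\delta/4$, using fresh examples. If no estimate exceeds $3\delta/4$, stop. Otherwise apply an edit whose estimate exceeds $3\delta/4$, and round it as in Lemma~\ref{lem:stable}.

Suppose that all estimates are accurate. When the algorithm stops, the model is stable on all the selectors. By \eqref{eq:round}, each applied edit lowers the loss by more than $\delta/4$. The loss lies in $[0,TB]$, so at most $4TB/\delta$ edits are applied, and we impose this cap in any case. Each edit adds one group circuit and $\poly(T,V,k,B)$ gates.

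On a single example, an edit changes the loss by at most $TB$. By Hoeffding's inequality and a union bound over rounds, selectors and edits, polynomially many examples make all estimates accurate with probability at least $1-\xi$.

It remains to bound the excess risk. The loss is the sum of the next-token loss of $q$ and the loss of the conditional distribution given the token. Edit (E1) and the tilts by $f_1$ change only the first term, and the other edits change only the second. So an exact edit that lowers the loss cannot raise the excess risk. Rounding multiplies each $q_t(a)$ by at least $1-3N2^{-B}$, so it raises the excess risk by at most $18kVT2^{-B}$ per edit. Multiplying by $4TB/\delta$ gives the claim. \qed

\end{document}
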